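\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm{E}}
\def\Pr{\mathrm{P}}
\def\var{\mathrm{var}}

\title{A Hodges--Lehmann Bound for Top-$k$ Tests of\\ High Dimensional Regression Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations can be saved by replacing the top-$k$ $L$-statistic of marginal regression scores with any other test. The model has $m\to\infty$ independent Gaussian covariates, Gaussian errors of unknown variance, and an explained variance fraction $R^2=o(1/\log m)$. Tests are calibrated by their exact null laws, and no sparsity is assumed. The benchmark is an oracle that knows the magnitudes of the coefficients but not their positions or signs. Over all alternatives, the smallest limiting ratio of its sample size to that of the best top-$k$ test is a constant $e_*$, the same for every level and target power. We give a variational formula for $e_*$ and prove $3/4<e_*<4/5$. Thus no test saves a quarter of the sample, while for an explicit alternative more than a fifth can be saved. $L$-statistics with suitably chosen nonincreasing weights lose nothing. A combination of top-$k$ tests that needs no knowledge of the alternative retains the bound $e_*$ as the level tends to zero. In contrast, the equally weighted dyadic Cauchy combination asymptotically fails to respond to dense local alternatives.
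\end{abstract}

\section{Introduction}

Studies with many candidate predictors often begin by asking whether any of them is related to the response. Observations are usually the expensive part of such a study. A natural measure of a global test is therefore the sample size it needs to reach a given power, compared with the smallest sample size at which any test reaches it.

Sum-type tests \citep{goeman,zhongchen} and max-type tests \citep{feng} are suited to dense and sparse alternatives, respectively. \citet{zhao} connect the two through $L_k$, the sum of the $k$ largest squared marginal scores, following the treatment of mean vectors in \citet{ma}. They derive null limits for $L_k$ and combine a dyadic grid of values of $k$. Their results leave open how much power is lost by working within this family.

Several lines of work bear on this question. The sparse detection boundary of \citet{ingster} and \citet{dj} was extended to regression by \citet{itv} and \citet{acp}. These are minimax results, with sharp constants when the sparsity is polynomially smaller than $\sqrt m$ and rates when it is larger. Thresholded sums attain the sparse boundary \citep{zcx}, and \citet{tfisher} optimize the truncation of Fisher's statistic for Gaussian mixtures. \citet{ms} study minimax error exponents. Closest in spirit are the comparisons of $\ell_r$-norm tests along arbitrary sequences of alternatives, by \citet{pinelis} for relative efficiency and by \citet{kp} for consistency. We know of no published constant-factor comparison of $L_k$ with the best possible test that covers every configuration of coefficients.

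In this paper we give such a comparison for independent Gaussian covariates, Gaussian errors and $R^2\log m\to0$. It is modelled on the bound of \citet{hl}, by which the Wilcoxon test never has efficiency below $0.864$ relative to the $t$-test. We show that the corresponding constant for the best top-$k$ test, relative to an oracle, lies between $3/4$ and $4/5$. It is determined by alternatives with total signal $nR^2$ of order $\sqrt m$ and bounded standardized effects, a scale that detection boundaries do not resolve.

The main difficulty is that the coefficients may occupy many scales at once. We first show that large effects either are invisible to the oracle or, after an arbitrarily small proportional increase of the sample size, make some $L_k$ consistent. What remains is an extremal problem for a measure on $[0,\infty)$. We bound its value by a moment comparison, in which the powers of the top-$k$ tests control the norm of the likelihood ratio. The same analysis identifies a fully efficient enlargement of the family and describes the effect of combining different $k$'s.

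Section~2 defines the efficiencies and states the results. Section~3 presents the example that gives $e_*<4/5$. Section~4 discusses the scope of the results, and the Appendix contains the proofs.

\section{Test Procedures and Their Efficiency}

As in \citet{zhao}, we observe $n$ independent copies from
\[
Y_i=\bm X_{ia}^\top\bm\beta_a+\bm X_{ib}^\top\bm\beta_b+\varepsilon_i,\qquad \bm X_{ia}\in\mathbb R^q,\quad \bm X_{ib}\in\mathbb R^m,
\]
and test $H_0:\bm\beta_b=\bm0$. Let $\hat{\bm\varepsilon}$ and $\tilde{\bf X}_{\cdot j}$ be the residuals of the response and of the $j$th tested covariate after least-squares regression on the $q$ nuisance covariates. Put
\[
W_j=\frac{(n-q)(\tilde{\bf X}_{\cdot j}^\top\hat{\bm\varepsilon})^2}{\|\tilde{\bf X}_{\cdot j}\|^2\|\hat{\bm\varepsilon}\|^2},\qquad
L_k=\sum_{j=1}^kW_{(j)},\qquad W_{(1)}\ge\dots\ge W_{(m)}.
\]
With $\sigma^2=\var(\varepsilon_i)$, write $\bm b=\bm\beta_b/(\sigma^2+\|\bm\beta_b\|^2)^{1/2}$ and $R^2=\|\bm b\|^2$. Limits are taken as $m\to\infty$, under the following conditions.
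\begin{itemize}
\item[(A1)] $\bm X_{ib}={\bf B}\bm X_{ia}+\bm X_{ib}^*$, where $\bm X_{ib}^*\sim N(\bm0,{\bf I}_m)$ is independent of $\bm X_{ia}$. The number $q$ is fixed, and the nuisance design has rank $q$ almost surely when $n\ge q$.
\item[(A2)] $\varepsilon_i\sim N(0,\sigma^2)$ is independent of the covariates, and $\sigma$ is unknown.
\item[(A3)] The alternatives $\bm b=\bm b^{(m)}\ne\bm0$ satisfy $R^2\log m\to0$.
\end{itemize}
Condition (A3) places no restriction on the shape of $\bm b$. For dense alternatives, which become detectable at $nR^2\asymp\sqrt m$, it allows $m\log^2m=o(n^2)$. Under $H_0$ the variables $W_j/(n-q)$ are i.i.d.\ $\mathrm{Beta}(1/2,(n-q-1)/2)$. We therefore use exact critical values and the exact $p$-value $p_k$ of $L_k$ in place of a bootstrap approximation.

Fix a level $\alpha\in(0,1)$ and a target power $\psi\in(\alpha,1)$. Let $N_L$ be the smallest $n$ at which the level-$\alpha$ test based on $L_k$ has power at least $\psi$ against $\bm b$ for some $k\in\{1,\dots,m\}$.

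The oracle is given ${\bf B}$, $\bm\beta_a+{\bf B}^\top\bm\beta_b$ and $\sigma^2+\|\bm\beta_b\|^2$, which take the same values under its null and its alternative. It is also given the unordered list of the $|b_j|$ under the alternative. Let $\Pi_*(n)$ be the supremum, over its level-$\alpha$ tests, of the minimum power over all signed permutations of $\bm b$. Let $N_*$ be the smallest $n$ with $\Pi_*(n)\ge\psi$. Every level-$\alpha$ test of $H_0$ is available to the oracle, whether or not it is based on marginal scores. In particular $N_*\le N_L$, and $N_*/N_L$ is the efficiency of the top-$k$ family.

\subsection{Best parameter $k$}

At sample size $n$, we summarize the alternative by
\begin{equation}\label{num}
\bm\theta=\sqrt n\,\bm b,\qquad \nu_m=m^{-1/2}\sum_{j=1}^m\theta_j^2\,\delta_{\theta_j^2}.
\end{equation}
An atom at zero in the limit of $\nu_m$ represents a dense background of vanishing effects. Let $\chi_d^2(y)$ be a chi-squared variable with noncentrality $y$, and set
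\[
\mu(v,y)=\E\{\chi_1^2(y)-v\}_+,\qquad s^2(v)=\var\{(\chi_1^2-v)_+\}.
\]
For a finite measure $\nu$ on $[0,\infty)$, define
\begin{align}
\Delta_v(\nu)&=\int\frac{\mu(v,y)-\mu(v,0)}{y}\,\nu(dy),\qquad S(\nu)=\sup_{v\ge0}\frac{\Delta_v(\nu)}{s(v)},\nonumber\\
D_\rho^2(\nu)&=\iint\frac{\cosh(\rho\sqrt{yy'})-1}{yy'}\,\nu(dy)\nu(dy')
=\sum_{l\ge1}\frac{\rho^{2l}}{(2l)!}\Big\{\int y^{l-1}\nu(dy)\Big\}^2.\label{D}
\end{align}
Integrands are extended to zero by continuity. As the proofs show, $S(\nu)$ is the best standardized shift among the top-$k$ statistics, and $D_\rho(\nu)$ is the shift available to the oracle with $\rho n$ observations. The functional $D_1$ is familiar from the Gaussian sequence theory of \citet{is}.

For nonzero $\nu$ with compact support, $0<S(\nu)\le D_1(\nu)$; see \eqref{score} below. Hence $D_\rho(\nu)=S(\nu)$ has a unique solution $\rho=e(\nu)\in(0,1]$. Define
\[
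e_*=\inf\{e(\nu):\nu\ne0\text{ has compact support}\}.
\]
Our first main result identifies this number as the worst-case efficiency.

\begin{theorem}\label{th1}
Suppose (A1)--(A2) hold and $0<\alpha<\psi<1$.

\noindent(i) For every sequence of alternatives satisfying (A3), $\liminf N_*/N_L\ge e_*$.

\noindent(ii) For every nonzero compactly supported $\nu$, there is a sequence satisfying (A3) with $N_L\sim m^{2/3}$ and $N_*/N_L\to e(\nu)$. There is also such a sequence with $N_*/N_L\to e_*$.
\end{theorem}

The exponent $2/3$ is chosen only to show that the worst case occurs with many more covariates than observations. The next result locates the constant.

\begin{theorem}\label{th2}
The constant $e_*$ satisfies $3/4<e_*<4/5$.
\end{theorem}

The best $k$ need not be close to the number of nonzero coefficients. If a fixed proportion of the coefficients share one magnitude, the rest are zero, and $nR^2/\sqrt m\to a$, then $\nu=a\delta_0$. In this case $\Delta_v(\nu)/s(v)$ is $a/\sqrt2$ times the correlation of $\chi_1^2$ and $(\chi_1^2-v)_+$, so $k=m$ is best whatever the proportion. The centering used by \citet{ma} and in Theorem~2 of \citet{zhao} suggests matching $k$ to the sparsity. That centering is derived under a condition that makes its signal term negligible, and it does not extend to alternatives with nontrivial power.

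\subsection{Weighted $L$-statistics}

The statistic $L_k$ gives the same weight to all the scores it retains. Consider instead $\sum_kc_kL_k$ with deterministic $c_k\ge0$, that is, a sum of the ordered scores with nonincreasing nonnegative weights. Let $N_W$ be the smallest $n$ at which some such statistic gives a level-$\alpha$ test with power at least $\psi$.

\begin{theorem}\label{th3}
Under (A1)--(A3), $N_*/N_W\to1$ for all $0<\alpha<\psi<1$.
\end{theorem}

Thus the loss in Theorem~\ref{th1} comes entirely from the shape of the weights. Under (A1)--(A3), using more of the data than the ordered marginal scores does not reduce the first-order sample size.

\subsection{Adaptive procedure}

In the preceding results, $k$ or the weights may depend on the magnitudes of the coefficients. To avoid such a choice, \citet{zhao} take $k_i=\lceil2^{-i}m\rceil$ and $K=\lfloor\log_2(m/20)\rfloor$. Their statistic $T_C$ is the average of $\tan\{(1/2-p)\pi\}$ over the $K+2$ values $p=p_1,p_{10},p_{k_1},\dots,p_{k_K}$.

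We compare it with a rule whose weights do not shrink with $m$: reject $H_0$ if
\begin{equation}\label{adapt}
p_{\lceil2^{-i/l}m\rceil}\le\frac{\alpha}{3(i+1)^2l^2}\quad\text{for some integers }i\ge0,\ l\ge1.
\end{equation}
This test has level at most $\alpha$ by the union bound. Let $N_A$ be the smallest $n$ at which its power is at least $\psi$.

\begin{theorem}\label{th4}
Suppose (A1)--(A2) hold.

\noindent(i) If $\sqrt m\log m=o(n)$, $n\max_jb_j^2=O(1)$ and $nR^2=O(\sqrt m)$, then
$\E_{\bm b}f(T_C)-\E_{H_0}f(T_C)\to0$ for every bounded uniformly continuous $f$.

\noindent(ii) For every $\psi\in(0,1)$ and $\rho\in(0,e_*)$, there is $\alpha_0\in(0,\psi)$ such that $\liminf N_*/N_A\ge\rho$ for each fixed $\alpha\le\alpha_0$ and every sequence satisfying (A3).
\end{theorem}

Part (i) includes alternatives against which $L_{k_1}$, itself a component of $T_C$, has limiting power arbitrarily close to one. Their information lies in the first few components, whose total weight tends to zero, although only at the rate $1/\log m$. By part (ii), at sufficiently small levels the single test \eqref{adapt} has limiting efficiency at least $3/4$ against all alternatives satisfying (A3).

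\section{Numerical Example}

Take about $c\sqrt m$ coefficients with $|\theta_j|=4$ and about $100c\sqrt m$ with $|\theta_j|=2.5$. Spread a further amount $1400c\sqrt m$ of $\sum_j\theta_j^2$ evenly over the remaining coordinates. The limit of \eqref{num} is $c\nu^\circ$, where
\[
\nu^\circ=1400\,\delta_0+625\,\delta_{25/4}+16\,\delta_{16}.
\]
The factor $c$ sets the power and does not affect the efficiency. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The statistic $L_k$ with $k/m\to2\bar\Phi(t)$ has standardized shift $cH(t)$, where $H(t)=\Delta_{t^2}(\nu^\circ)/s(t^2)$. Gaussian integration gives
\begin{align*}
\mu(t^2,\theta^2)&=\sum_{\pm}\big\{(t\pm\theta)\phi(t\mp\theta)+(1+\theta^2-t^2)\bar\Phi(t\mp\theta)\big\},\\
s^2(t^2)&=2(3t-t^3)\phi(t)+2(3-2t^2+t^4)\bar\Phi(t)-\mu^2(t^2,0),\\
\Delta_{t^2}(\nu^\circ)&=2800\{t\phi(t)+\bar\Phi(t)\}+100\mu(t^2,25/4)+\mu(t^2,16)-101\mu(t^2,0).
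\end{align*}
Table~\ref{tab} evaluates these formulas; no simulation is involved.

\begin{table}[ht]
\centering
\caption{Values of $H(t)$, with absolute error less than 2.}\label{tab}
\begin{tabular}{c*{10}{r}}
\toprule
$t$&0&0.5&0.75&1&1.25&1.5&1.75&2&2.5&3\\
$H(t)$&1443&1450&1460&1468&1470&1464&1450&1430&1392&1382\\
\midrule
$t$&3.5&4&4.5&5&5.5&6&6.5&7&7.5&8\\
$H(t)$&1407&1445&1470&1474&1470&1474&1485&1475&1404&1248\\
\bottomrule
\end{tabular}
\end{table}

The function $H$ is nearly flat over a long range, so the evidence is spread across many truncation levels. The Appendix controls $H$ between and beyond the tabulated points and obtains $S(\nu^\circ)<1550$. On the other hand, with $r(u)=\cosh u-1-u^2/2$,
\begin{equation}\label{Dex}
D_{4/5}^2(\nu^\circ)=0.32\cdot2041^2+10^4r(5)+200r(8)+r(12.8)>2\,412\,000>1553^2.
\end{equation}
With four fifths of the observations, the oracle thus has greater limiting power than every top-$k$ test has with all of them.

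\section{Conclusion}

For independent Gaussian covariates, Gaussian errors and $R^2\log m\to0$, the largest asymptotic saving over the best top-$k$ test is between 20 and 25 percent of the sample. Weighted $L$-statistics realize all of the available saving. We have characterized $e_*$ and bounded it, but have not found a closed form or a minimizing measure.

Our design assumption is narrower than that of \citet{zhao}, who allow weak correlation. With correlated covariates, effects can cancel in the marginal scores, and we make no claim for that case. The restriction on $R^2$ excludes the high signal-to-noise regime, where searching over subsets is effective \citep{rxz}. It would also be of interest to find the best worst-case efficiency of a fully adaptive test at a fixed level.

\section{Appendix}

After rotation, the scores have the same law as in the model with $q=0$ and $n-q$ observations. The oracle can subtract the nuisance terms and so faces that model with $n$ observations. Its Kullback--Leibler divergence is $-(n/2)\log(1-R^2)$, so Pinsker's inequality gives $N_*\ge c/R^2\gg\log m$. We may therefore take $q=0$ and $\var(Y_i)=1$.

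In the lemmas, (A1)--(A3) hold and $n/\log m\to\infty$. By symmetry we list the $\theta_j$ as nonnegative. We write $\tau=\sqrt{2\log m}$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_\alpha+\Phi^{-1}(\psi)>0$, and let $v_\gamma$ be the upper $\gamma$-quantile of $\chi_1^2$. Weak convergence of finite measures includes convergence of total mass.

\subsection{Auxiliary lemmas}

We begin with four elementary facts. First, differentiation gives $\partial_y\mu(t^2,y)=Q_{\sqrt y}(t)$, where
\begin{equation}\label{Q}
Q_\theta(t)=\Pr\{\chi_3^2(\theta^2)>t^2\}=\bar\Phi(t-\theta)+\bar\Phi(t+\theta)+2e^{-\theta^2/2}\phi(t)\frac{\sinh(\theta t)}{\theta}.
\end{equation}
Thus $\Delta_{t^2}(\nu)$ is a positive mixture of the $Q_\theta(t)$ and is nonincreasing in $t$. Multiplying $n$ by $\rho$ replaces $\nu$ by a measure $\nu^{(\rho)}$, equal to $\rho$ times its image under $y\mapsto\rho y$. We have $D_1(\nu^{(\rho)})=D_\rho(\nu)$. Both $D_\rho(\nu)/\rho$ and $S(\nu^{(\rho)})/\rho$ are nondecreasing in $\rho$, the latter because $Q_\theta$ increases with $\theta$.

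Second, $e^{-y/2}\cosh\sqrt{yw}$ is the density of $\chi_1^2(y)$ relative to $\chi_1^2$. For compactly supported $\nu$, the function
$h(w)=\int y^{-1}(e^{-y/2}\cosh\sqrt{yw}-1)\,\nu(dy)$
is nondecreasing and convex, and
\begin{equation}\label{score}
\E h(\chi_1^2)=0,\qquad \E h^2(\chi_1^2)=D_1^2(\nu),\qquad \E\{h(\chi_1^2)(\chi_1^2-v)_+\}=\Delta_v(\nu).
\end{equation}

Third, the integer moments of a null score are at most those of $\chi_1^2$. Chernoff's bound for its signed square root gives
\begin{equation}\label{tail}
\Pr_{H_0}(W_j>t^2)\le2e^{-t^2/2}.
\end{equation}

Fourth, let $a_{jl}\ge0$ satisfy $\limsup m^{-1}\sum_{j,l}a_{jl}\le a<\infty$, and let $\varpi$ be a uniform permutation of $\{1,\dots,m\}$. Then
\begin{equation}\label{perm}
\limsup\E\prod_j(1+a_{j\varpi(j)})\le e^a.
\end{equation}
Indeed, the terms of degree $d$ contribute at most $(\sum a_{jl})^d/\{d!\,m(m-1)\cdots(m-d+1)\}$. Since $m(m-1)\cdots(m-d+1)\ge(m/e)^d$, dominated convergence applies. See \citet{hn} for a general study of such second moments for permutation mixtures.

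\begin{lemma}\label{l1}
With total variation error $o(1)$, uniformly over signed permutations of $\bm b$, the experiment reduces to independent observations
\[
\bm U\sim N(\bm\theta,{\bf I}_m),\qquad \bm g_1,\dots,\bm g_{n-1}\sim N(\bm0,{\bf I}_m-\bm b\bm b^\top).
\]
Here $W_j=nU_j^2/(U_j^2+V_j)$ with $V_j=\sum_ig_{ij}^2$. If $\max_j\theta_j=O(\tau)$, then at a further cost $o(1)$ the $V_j$ may be taken i.i.d.\ $\chi^2_{n-1}$.
\end{lemma}

\begin{proof}
Given the response vector $\bm Y$, the rows of the design are independent $N(Y_i\bm b,{\bf I}-\bm b\bm b^\top)$. Rotate $\mathbb R^n$ so that $\bm Y$ lies along the first axis. This gives the representation with $\bm U\sim N(\|\bm Y\|\bm b,{\bf I}-\bm b\bm b^\top)$. The distance from this law to $N(\bm\theta,{\bf I})$ is at most $R\,|\|\bm Y\|-\sqrt n|+CR^2$, whose expectation tends to zero. After the replacement, $\bm Y$ is ancillary and independent of the rest.

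The likelihood ratios of $N(\bm0,{\bf I}-\bm b\bm b^\top)$ and $N(\bm0,{\bf I}-\bm b'\bm b'^\top)$ to $N(\bm0,{\bf I})$ have inner product $(1-\langle\bm b,\bm b'\rangle^2)^{-1/2}$. Multiplying all $g_{ij}$ by independent random signs leaves the $V_j$ unchanged. Each row then has chi-squared divergence $\E(1-u^2)^{-1/2}-1\le\sum_jb_j^4$ from $N(\bm0,{\bf I})$, where $u=\sum_j\pm b_j^2$. Finally, $n\sum_jb_j^4\le R^2\max_j\theta_j^2\to0$.
\end{proof}

We call the last model the independent model. In it, each $W_j$ is stochastically increasing in $\theta_j$. Also $\max_j|V_j/n-1|$ and $\max_j|W_j/U_j^2-1|$ are $o_p(1)$.

\begin{lemma}\label{l2}
Suppose $\nu_m\to\nu$ weakly.

\noindent(i) Let $\max_j\theta_j=O(1)$. For finitely many fixed $c_i\ge0$ and integers $l_i$ with $l_i/m\to\gamma_i\in(0,1]$, there are centerings $a_m$, not depending on $\bm\theta$, such that
\[
m^{-1/2}\Big(\sum_ic_iL_{l_i}-a_m\Big)\xrightarrow{d}N\Big(\sum_ic_i\Delta_{v_{\gamma_i}}(\nu),\ \var\sum_ic_i(\chi_1^2-v_{\gamma_i})_+\Big).
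\]
Under $H_0$ the same holds with mean zero. If only $\max_j\theta_j=O(\tau)$, the displayed normal law is an asymptotic stochastic lower bound.

\noindent(ii) Let $\max_j\theta_j=O(\tau)$ and $0<d<D_1(\nu)$. Some standardized weighted $L$-statistic is asymptotically $N(0,1)$ under $H_0$, and asymptotically stochastically at least $N(d,1)$ under the alternative.

\noindent(iii) Let $\max_j\theta_j=O(1)$. The null and alternative laws of $(W_{(j)}\vee v)_{j\le m}$ are within total variation distance $\epsilon(v)+o(1)$, where $\epsilon(v)\to0$ as $v\to\infty$.
\end{lemma}

\begin{proof}
Work in the independent model.

(i) Write $U_j^2=\zeta_j^2+\chi^2_{2J_j}$, with independent $\zeta_j\sim N(0,1)$ and $J_j\sim\mathrm{Poisson}(\theta_j^2/2)$. The variables $W_j^0=n\zeta_j^2/(\zeta_j^2+V_j)$ are null scores. They satisfy $0\le W_j-W_j^0\le n\chi^2_{2J_j}/V_j$, and only $O_p(\sqrt m)$ of these differences are nonzero.

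Let $k/m\to\gamma$, and let $u\to v_\gamma$ be the exact upper $k/m$-quantile of $W_j^0$. Then
\[
0\le ku+\sum_j(W_j-u)_+-L_k\le|\#\{j:W_j>u\}-k|\,|W_{(k)}-u|=o_p(\sqrt m).
\]
The differences $(W_j-u)_+-(W_j^0-u)_+$ are independent with second moments $O(\theta_j^2)$, so their sum has variance $O(\sqrt m)$. Given $J_j=l$, the mean of such a difference is at most $Cl$ and tends to $\E(\chi^2_{1+2l}-v_\gamma)_+-\E(\chi_1^2-v_\gamma)_+$. Its unconditional mean is therefore $\mu(v_\gamma,\theta_j^2)-\mu(v_\gamma,0)+o(\theta_j^2)$, uniformly in $j$. The sum is thus $\sqrt m\{\Delta_{v_\gamma}(\nu)+o_p(1)\}$. Lyapunov's theorem for the null scores completes the bounded case. In the unbounded case, replace every $\theta_j>A$ by zero, which can only decrease the statistic stochastically, and let $A\to\infty$ with $\nu(\{A^2\})=0$.

(ii) Restrict $\nu$ to a compact interval on which $D_1$ still exceeds $d$, and take the corresponding $h$. Maxima of finitely many tangent lines, including the tangent at zero, converge to $h$ in $L^2(\chi_1^2)$. Up to an additive constant, each has the form $\sum_ic_i(w-v_i)_+$ with $c_i,v_i\ge0$. By \eqref{score}, the standardized shift in (i) exceeds $d$ for a close enough approximation.

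(iii) On the event $\min_jV_j\ge n/2$, the variable $W_j\vee v$ is a function of $U_j^2\vee(v/2)$ and $V_j$. Let $\ell_j$ be the likelihood ratio of $U_j^2\vee(v/2)$. For $\theta\le A$ we have $|e^{-\theta^2/2}\cosh(\theta u)-1|\le C_A\theta^2e^{(A+1)|u|}$. Together with $\E_0\ell_j=1$, this gives $\|\ell_j-1\|_2\le\theta_j^2\epsilon_1(v)$, where $\epsilon_1(v)\to0$. Permute the coordinates at random, which leaves the order statistics unchanged. The resulting likelihood ratio has second moment at most $\E\prod_j\{1+\theta_j^2\theta_{\varpi(j)}^2\epsilon_1^2(v)\}$. Now apply \eqref{perm} and $\sum_j\theta_j^2=O(\sqrt m)$.
\end{proof}

For $0\le x\le\tau$, put $\omega(x)=x^2/2-(x-\tau/2)_+^2\ge0$. We call a sequence of alternatives \emph{regular} if $\max_j\theta_j<\tau$ for large $m$, $\sum_j\theta_j^2=O(\sqrt m)$, and
\begin{equation}\label{ui}
\lim_{A\to\infty}\limsup_m m^{-1/2}\sum_{j:\theta_j>A}\theta_j^2e^{\omega(\theta_j)}=0.
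\end{equation}
For a regular sequence, $\nu_m$ converges weakly along a subsequence.

\begin{lemma}\label{l3}
Fix $\lambda>1$ and let $n'=\lceil\lambda n\rceil$. Along a subsequence, either the alternatives are regular at sample size $n$, or there are deterministic integers $i=i_m\ge0$ such that $(i+1)^2p_{k_i}\to0$ in probability at sample size $n'$.
\end{lemma}

\begin{proof}
Scores in this proof refer to sample size $n'$, and $\bm\theta'=\sqrt{n'}\bm b$. By \eqref{tail}, the second conclusion holds with $i=\lceil\log_2m\rceil$, so that $k_i=1$, whenever
\begin{equation}\label{max}
\Pr\{W_{(1)}\ge(1+\epsilon)\tau^2\}\to1\quad\text{for some }\epsilon>0.
\end{equation}
If some $\theta_j'\ge2\tau$ along a subsequence, then $W_j/\theta_j'^2\to1$ in probability, and \eqref{max} holds. Otherwise we may use the independent model.

Put $\eta=\min(\sqrt\lambda-1,1/2)$, $c=\eta^2/32$ and $\mathcal N(x)=\#\{j:\theta_j\ge x\}$. Suppose first that, for some $A_0$ and all large $m$,
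\begin{equation}\label{count}
\mathcal N(x)\le\sqrt m\,e^{-\omega(x)-cx^2}\qquad(A_0\le x\le\tau).
\end{equation}
Since $e^{\omega(\tau)}=\sqrt m$, this gives $\mathcal N(\tau)=0$. Summing over unit intervals and using $\omega'(x)\le x$ gives \eqref{ui}. The sequence is then regular unless $m^{-1/2}\sum_{\theta_j\le A_0}\theta_j^2\to\infty$ along a subsequence. In that case, shrink the coefficients and apply Lemma~\ref{l2}(i) to $L_m$. The shift $\Delta_0$, which is the total mass, can be made arbitrarily large. Hence $p_m\to0$ in probability, and we take $i=0$.

If \eqref{count} fails for every $A_0$, then it is violated along a subsequence at points $x=x_m\to\infty$. Set $t=\min(2x,\tau)$ and $\bar k=me^{-t^2/2}\ge1$. Since $\omega(x)=t^2/4-(t-x)^2/2$,
\[
\mathcal N(x)>\bar k^{1/2}\exp\{(t-x)^2/2-cx^2\}.
\]
Each of these coordinates has $\theta_j'\ge(1+\eta)x$. If $t-x<\eta x/2$, then $t=\tau$ and some $\theta_j'$ exceeds $\tau+\eta x/2$, so \eqref{max} holds. Otherwise, let $\mathcal H=\{j:\theta_j\ge x,\ |U_j|\ge t+\eta x/2\}$. Then
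\[
\E|\mathcal H|\ge\mathcal N(x)\bar\Phi(t-x-\eta x/2)\ge\bar k^{1/2}e^{(3c-o(1))x^2},
\]
and $|\mathcal H|/\E|\mathcal H|\to1$ in probability. If $t+\eta x/4\ge\tau$, then $x\ge\tau/3$, and \eqref{max} follows again.

It remains to treat $t+\eta x/4<\tau$. Here $t=2x$ and $\bar k\ge e^{\eta x^2/2}$. Take $i=\lfloor t^2/(2\log2)\rfloor$, so that $k=k_i\asymp\bar k$, and let $d_m=\lfloor\bar k^{1/2}e^{cx^2}\rfloor=o(k)$. Couple the scores with null scores $W_j^0\le W_j$ as in Lemma~\ref{l2}.

By \eqref{tail}, only $o_p(k)$ null scores exceed $(t+1)^2$. The expected number of these with $\theta_j\ge x$ is at most $2\mathcal N(x)e^{-2x^2}=o(\E|\mathcal H|)$. With probability tending to one, there are thus $d_m$ indices with $W_j^0\le(t+1)^2$ and $W_j\ge(t+2)^2$. Start from the top-$k$ set of the null scores. Insert those of the $d_m$ indices that it lacks, removing other indices with $W_j^0\le(t+1)^2$. Each of the $d_m$ indices gains at least one, so $L_k\ge L_k^0+d_m$.

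The Efron--Stein inequality, applied by setting one score to zero, gives
\[
\var(L_k^0)\le\E\sum_{j\le k}(W^0_{(j)})^2\le kt^4+m\E\{(W_1^0)^2;W_1^0>t^2\}\le Ckt^4.
\]
By Chebyshev's inequality, $L_k\ge\E L_k^0+d_m/2$ with probability tending to one. On that event $p_k\le Ct^4e^{-2cx^2}=o\{(i+1)^{-2}\}$.
\end{proof}

The next proof uses a truncated second moment, as in \citet{ingster} and \citet{itv}. Identifying a likelihood ratio by matching its second moment is the device used in small subgraph conditioning \citep{janson}.

\begin{lemma}\label{l4}
If the sequence is regular and $\nu_m\to\nu$ weakly, then $D=D_1(\nu)$ is finite and $\Pi_*(n)\to\Phi(D-z_\alpha)$.
\end{lemma}

\begin{proof}
The inequality $\cosh(xy)-1\le x^2y^2e^{(x^2+y^2)/2}$ and regularity bound $D_1$ uniformly over compact restrictions of $\nu$, so $D<\infty$. Lemma~\ref{l2}(ii) gives the lower bound on $\Pi_*(n)$.

For the upper bound, use the first model of Lemma~\ref{l1}. Let $\tilde{\mathcal L}$ be the likelihood ratio averaged over signed permutations, multiplied by $\mathbf1(\max_j|U_j|\le\tau)$.

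We first show that $\E_0\tilde{\mathcal L}\to1$ by bounding $\sum_j\Pr_{\bm b}(|U_j|>\tau)$. Coordinates with $\theta_j\le1/\tau$ contribute $O(1/\tau)$. There are $O(\tau^2\sqrt m)$ coordinates with $1/\tau<\theta_j\le A$, each contributing $m^{-1+o(1)}$. Any other coordinate contributes at most $e^{-(\tau-\theta_j)^2/2}\le m^{-1/2}e^{\omega(\theta_j)}$, and \eqref{ui} applies.

Next let $\bm b'$ be a random signed permutation of $\bm b$, and put $\bm\theta'=\sqrt n\bm b'$. With $\zeta\sim N(0,1)$,
\[
\E_0\tilde{\mathcal L}^2=\E\Big\{(1-\langle\bm b,\bm b'\rangle^2)^{-(n-1)/2}\prod_j\kappa(\theta_j,\theta_j')\Big\},\qquad
\kappa(x,y)=e^{xy}\Pr(|\zeta+x+y|\le\tau).
\]
Put $\epsilon=R/\sqrt{\log m}$, so that $R^2/\epsilon\to0$ and $\epsilon\tau^2\to0$. The first factor is at most
\[
e^{R^2|\langle\bm\theta,\bm\theta'\rangle|}\le2^{R^2/\epsilon}\cosh(\epsilon\langle\bm\theta,\bm\theta'\rangle).
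\]
For $x,y\in[0,\tau]$, the convexity of $u\mapsto u^2-(u-\tau)_+^2$ gives
\[
\kappa(x,y)\le\exp\{xy-(x+y-\tau)_+^2/2\}\le e^{\omega(x)+\omega(y)}.
\]
Also $\kappa(x,\pm y)\le e^{\pm xy}$. Split the hyperbolic cosine into two exponentials and average over the independent signs. This yields $\E_0\tilde{\mathcal L}^2\le\{1+o(1)\}\E\prod_j\{1+a(\theta_j,\theta_{\varpi(j)})\}$, where
\[
a(x,y)=\min\big[\cosh\{(1+\epsilon)xy\}-1,\ 2e^{\omega(x)+\omega(y)}\big]\le2x^2y^2e^{\omega(x)+\omega(y)}.
\]
The last bound follows by treating $xy\le1$ and $xy>1$ separately. Weak convergence handles pairs with both entries at most $A$, and \eqref{ui} handles the rest. Hence $\limsup m^{-1}\sum_{j,l}a(\theta_j,\theta_l)\le D^2$, and \eqref{perm} gives $\limsup\E_0\tilde{\mathcal L}^2\le e^{D^2}$. This settles the case $D=0$.

For $0<d<D$, take the statistic $T$ from Lemma~\ref{l2}(ii) and put $F=\min(e^{dT-d^2/2},M)$. Since $F$ is bounded and symmetric in the scores, $\E_0\tilde{\mathcal L}F=\E_{\bm b}F+o(1)$. Expanding the square gives
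\[
\limsup_{M\to\infty}\limsup_m\E_0(\tilde{\mathcal L}-F)^2\le e^{D^2}-e^{d^2}.
\]
A level-$\alpha$ test $\varphi$ has average power $\E_0\varphi\tilde{\mathcal L}+o(1)$. With $u=e^{dz_\alpha-d^2/2}$,
\[
\E_0\varphi F\le u\alpha+\E_0(F-u)_+\le\Phi(d-z_\alpha)+o(1).
\]
Let $M\to\infty$ and then $d\uparrow D$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Theorem~\ref{th2}, whose proof does not use this one, shows that $e_*>0$. The definition of $e_*$ and monotone convergence give, for every finite $\nu$,
\begin{equation}\label{key}
D_\rho(\nu)\le(\rho/e_*)S(\nu),\qquad0<\rho\le e_*.
\end{equation}

(i) Fix $0<\rho<e_*$, and put $n=N_*$ and $n'=\lceil n/\rho\rceil$. Suppose $N_L>n'$ along a subsequence. The second conclusion of Lemma~\ref{l3} is then impossible. Along a further subsequence, the alternatives are therefore regular at sample size $n$, and the measures \eqref{num} at sample size $n'$ converge weakly to some $\nu'$. Since $\Pi_*(n)\ge\psi$, Lemma~\ref{l4} gives $D_\rho(\nu')\ge z$. No top-$k$ test reaches power $\psi$ at $n'$, so Lemma~\ref{l2}(i) gives $S(\nu')\le z$. This contradicts \eqref{key}.

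(ii) Multiply $\nu$ by a constant so that $S(\nu)=z$. This leaves $e(\nu)$ unchanged. Choose bounded vectors $\bm\theta$ with $\nu_m\to\nu$. An atom of mass $a$ at $y>0$ is realized by $\lfloor a\sqrt m/y\rfloor$ coordinates equal to $\sqrt y$. An atom at zero is spread evenly over the remaining coordinates, and a general $\nu$ is approximated by finitely supported measures. Put $n_0=\lceil m^{2/3}\rceil$ and $\bm b=\bm\theta/\sqrt{n_0}$. Then $R^2=O(m^{-1/6})$, so (A3) holds.

Let $n/n_0\to\rho\in(0,\infty)$. By Lemma~\ref{l4}, $\Pi_*(n)\to\Phi\{D_\rho(\nu)-z_\alpha\}$. Since $\Pi_*$ is nondecreasing, $N_*/n_0\to e(\nu)$.

The best top-$k$ power at sample size $n$ tends to $\Phi\{S(\nu^{(\rho)})-z_\alpha\}$. The lower bound is Lemma~\ref{l2}(i). For the upper bound, pass to a subsequence on which the maximizing $k$ satisfies $k/m\to\gamma$. If $\gamma>0$, use Lemma~\ref{l2}(i) again. If $\gamma=0$, then $W_{(k)}\to\infty$ in probability under both hypotheses, and Lemma~\ref{l2}(iii) shows that the power tends to $\alpha$.

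Now $S(\nu^{(\rho)})$ is below $z$ for $\rho<1$ and above $z$ for $\rho>1$. Also $N_L\ge N_*$ keeps $N_L/n_0$ away from zero. Hence $N_L/n_0\to1$. The last assertion follows by a diagonal argument over measures with $e(\nu)\to e_*$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Write $\mu_0(v)=\mu(v,0)$ and $\mu_2(v)=\E(\chi_1^2-v)_+^2$, so that $s^2=\mu_2-\mu_0^2$. Let $f(w)=(2\pi w)^{-1/2}e^{-w/2}$ be the $\chi_1^2$ density.

\medskip\noindent\emph{The lower bound.} Define
\[
I_k(\nu)=\int y^{-1}\big[\E\{\chi_1^2(y)\}^k-(2k-1)!!\big]\,\nu(dy),\qquad k\ge1.
\]
We first show that
\begin{equation}\label{compare}
I_k(\nu)\le I_k(\bar\nu)\ \text{for all }k\quad\Longrightarrow\quad D_\rho(\nu)\le D_\rho(\bar\nu).
\end{equation}
For $\zeta\sim N(0,1)$, the identity $\E\cosh\{a(\sqrt y+\zeta)\}=e^{a^2/2}\cosh(a\sqrt y)$ gives
\[
\cosh(a\sqrt y)-1=e^{-a^2/2}\sum_{k\ge1}\frac{a^{2k}}{(2k)!}\big[\E\{\chi_1^2(y)\}^k-(2k-1)!!\big].
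\]
Take $a=\rho\sqrt{y'}$. The symmetric bilinear form $\mathcal B(\nu,\nu')$ associated with \eqref{D} is then a combination of the $I_k(\nu)$, with nonnegative coefficients that depend only on $\nu'$ and $\rho$. Hence $\mathcal B(\nu,\nu)\le\mathcal B(\bar\nu,\nu)=\mathcal B(\nu,\bar\nu)\le\mathcal B(\bar\nu,\bar\nu)$, which is \eqref{compare}.

Normalize $S(\nu)=1$. We compare $\nu$ with a dense background plus normally distributed effects:
\[
\bar\nu(dy)=(\sqrt2-1.1)\delta_0(dy)+y\,\Pr(1.1\chi_1^2\in dy),\qquad
\frac{I_k(\bar\nu)}{(2k-1)!!}=(\sqrt2-1.1)k+2.1^k-1.
\]
For $k=1$, we have $I_1(\nu)=\Delta_0(\nu)\le\sqrt2=I_1(\bar\nu)$.

For $k\ge2$, use $w^k=k(k-1)\int_0^\infty v^{k-2}(w-v)_+dv$. If $\xi$ is gamma distributed with shape $k-1$ and scale $4$, then
\begin{equation}\label{Ik}
I_k(\nu)\le k(k-1)\int_0^\infty v^{k-2}s(v)\,dv\le k!\,4^{k-1}\big\{\E e^{\xi/2}s^2(\xi)\big\}^{1/2}.
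\end{equation}
From $\mu_2(v)=\int_0^\infty u^2f(v+u)du$ we obtain
\begin{equation}\label{mu2}
e^{v/2}\mu_2(v)=16(2\pi)^{-1/2}\,\E(v+\chi_6^2)^{-1/2}.
\end{equation}
The independent sum $\xi+\chi_6^2$ has Laplace transform $(1+4u)^{1-k}(1+2u)^{-3}\le(1+4u)^{-k-1/2}$. Since $x^{-1/2}$ is a positive mixture of the functions $e^{-ux}$,
\begin{equation}\label{gam}
\E e^{\xi/2}\mu_2(\xi)\le\frac{8\,\Gamma(k)}{\sqrt{2\pi}\,\Gamma(k+1/2)}.
\end{equation}
Using $s^2\le\mu_2$ in \eqref{Ik} now gives
\[
\frac{I_k(\nu)}{(2k-1)!!}\le u_k:=\frac{2^k}{(2\sqrt2\,\pi k)^{1/2}}\Big\{\frac{2^kk!}{(2k-1)!!}\Big\}^{3/2}.
\]
For $k=3$, we have $u_3<8.9<9.2<I_3(\bar\nu)/15$. Next, $u_4<18.8<2.1^4$, and
\[
(u_{k+1}/u_k)^2=8k(2k+2)^2/(2k+1)^3.
\]
This ratio equals $3200/729$ at $k=4$ and is at most $4(2k+2)/(2k+1)\le48/11$ for $k\ge5$. Both numbers are below $2.1^2$. Thus $u_k<2.1^k<I_k(\bar\nu)/(2k-1)!!$ for all $k\ge4$.

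For $k=2$ we keep the term $\mu_0^2$. The function $\mu_0(v)=\int_0^\infty uf(v+u)du$ is log-convex because $f$ is. As $\mu_0(0)=1$ and $\mu_0'(0)=-1$, it follows that $\mu_0(v)\ge e^{-v}$. Therefore $\E e^{\xi/2}\mu_0^2(\xi)\ge\E e^{-3\xi/2}=1/7$. By \eqref{Ik} and \eqref{gam},
\[
I_2(\nu)\le8\Big(\frac{32}{3\sqrt2\,\pi}-\frac17\Big)^{1/2}<12.03<12.11<I_2(\bar\nu).
\]

So \eqref{compare} applies. The measure $\bar\nu$ has mass $\sqrt2$, and $\int y^{l-1}\bar\nu(dy)=1.1^l(2l-1)!!$ for $l\ge2$. Summing the series in \eqref{D} gives
\[
D_\rho^2(\nu)\le D_\rho^2(\bar\nu)=\rho^2+(1-1.21\rho^2)^{-1/2}-1-0.605\rho^2\qquad(\rho<1/1.1).
\]
At $\rho=3/4$ the right side is less than $0.992$. By continuity, $e_*>3/4$.

\medskip\noindent\emph{The upper bound.} By \eqref{Dex}, it suffices to show that $\sup_tH(t)<1550$. We have
\begin{equation}\label{sprime}
s^2(t^2)=\int_t^\infty4u\,\mu_0(u^2)\{2\Phi(u)-1\}\,du.
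\end{equation}
In particular $s$ is decreasing. For $t\le1/2$, this gives $H(t)\le2041/s(1/4)<2041/1.373<1487$.

Marginals of log-concave functions are log-concave \citep{prekopa}. Hence $\mu_0(u^2)=2\int(x-u)_+(x+u)\phi(x)dx$ is log-concave on $u\ge0$. So is the integrand in \eqref{sprime}, and therefore so is $t\mapsto s(t^2)$.

On an interval $[t_0,t_1]$, the logarithm of each of the three terms in \eqref{Q} has second derivative at least $-a$, where $a=1+t_0^{-2}$. Mixtures preserve log-convexity, so $\log H(t)+at^2/2$ is convex there. Consequently
\[
H(t)\le\max\{H(t_0),H(t_1)\}\exp\{a(t_1-t_0)^2/8\}.
\]
For consecutive points of Table~\ref{tab} in $[1/2,8]$, the exponent is at most $5/128$. Thus $H(t)\le1487e^{5/128}<1547$ on this range.

Finally, let $t\ge8$. The density $-Q_\theta'(t)$ is proportional to $t\phi(t)\sinh(\theta t)/\theta$. For $\theta\le4$, its logarithmic derivative is at most $4+2/t-t$, which is negative and decreasing. Integrating gives $Q_\theta'/Q_\theta\le4+2/t-t$. The same bound holds for the mixture $\Delta_{t^2}(\nu^\circ)$.

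By Cauchy--Schwarz, $s^2(t^2)\ge\mu_2(t^2)\{2\Phi(t)-1\}$. Integration by parts gives $2\mu_0(v)=-\int_0^\infty u^2f'(v+u)du\le(1+1/v)\mu_2(v)/2$. With \eqref{sprime}, these imply $-\frac d{dt}\log s(t^2)\le(t+1/t)/2$. Therefore
\[
(\log H)'(t)\le4-\frac t2+\frac5{2t}\le\frac5{16}-\frac{t-8}2,
\]
and $H(t)\le H(8)e^{25/256}<1400$. Thus $S(\nu^\circ)<1550<D_{4/5}(\nu^\circ)$, and $e_*\le e(\nu^\circ)<4/5$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

Clearly $N_*\le N_W$. Fix $\lambda>1$ and suppose $N_W>n'=\lceil\lambda N_*\rceil$ along a subsequence. By Lemmas~\ref{l3} and~\ref{l4}, a further subsequence is regular at sample size $N_*$, with a limit $\nu$ satisfying $D_1(\nu)\ge z$. At sample size $n'$ the limit is $\nu^{(\lambda)}$, and $D_1(\nu^{(\lambda)})\ge\lambda z>z$. Lemma~\ref{l2}(ii) gives a weighted $L$-test whose power eventually exceeds $\psi$, a contradiction. \hfill$\Box$

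\subsection{Proof of Theorem \ref{th4}}

(i) Pass to a subsequence with $\nu_m\to\nu$, and fix an integer $I\ge2$. By Lemma~\ref{l2}(i), the Cauchy transforms of $p_{k_1},\dots,p_{k_I}$ are $O_p(1)$ under both hypotheses. Since $K\to\infty$, they contribute $o_p(1)$ to $T_C$. The other terms depend only on the top $k_I$ scores. With probability tending to one under both hypotheses, all these scores exceed $v=v_{2^{1-I}}$. By Lemma~\ref{l2}(iii), the null and alternative laws of the sum of these terms are within total variation distance $\epsilon(v)+o(1)$. Let $I\to\infty$.

(ii) Suppose the claim fails at a sequence of levels $\alpha\to0$. Fix one such level and repeat the argument for Theorem~\ref{th1}(i). The second conclusion of Lemma~\ref{l3} would make \eqref{adapt} consistent, so it is again excluded. We obtain a limit $\nu'$ such that $\tilde\nu_\alpha=\nu'/z$ satisfies
\[
D_\rho(\tilde\nu_\alpha)\ge1,\qquad
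\frac{\Delta_v(\tilde\nu_\alpha)}{s(v)}\le\frac{z_{\alpha w}+\Phi^{-1}(\psi)}{z_\alpha+\Phi^{-1}(\psi)}
\quad\text{for }v=v_{2^{-i/l}},\ w=\frac1{3(i+1)^2l^2}.
\]
For fixed $(i,l)$, the upper bound tends to one as $\alpha\to0$. For $l=1$, it is at most $C(1+i)\le C'(1+v)$, uniformly in small $\alpha$.

The points $v_{2^{-i}}$ have bounded gaps, $\Delta_v$ is nonincreasing, and $s(v)\le Ce^{-v/4}$ by \eqref{mu2}. Hence $\Delta_v(\tilde\nu_\alpha)\le C(1+v)e^{-v/4}$ for all $v\ge0$. Taking $v=0$ bounds the total mass. By \eqref{Q}, $\mu(4x^2,y)-\mu(4x^2,0)\ge\bar\Phi(x)$ when $y\ge x^2+1$. Therefore
\[
\int_{y\ge x^2+1}y^{-1}\tilde\nu_\alpha(dy)\le C(1+x)^3e^{-x^2/2},\qquad x\ge0.
\]
Along a subsequence of levels, $\tilde\nu_\alpha$ thus converges weakly to some $\tilde\nu$. The kernel in \eqref{D} is at most $e^{\rho(y+y')/2}$ with $\rho<1$, so it is uniformly integrable, and $D_\rho(\tilde\nu)\ge1$. The integrand of $\Delta_v$ is bounded and continuous, and the points $v_{2^{-i/l}}$ are dense in $[0,\infty)$. Hence $S(\tilde\nu)\le1$, which contradicts \eqref{key}. \hfill$\Box$

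\end{document}
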